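# Inferring Independent Cascade Models Using Random Queries: A Short Proof of a Corrected Query Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adiga et al. (CIKM 2018) bound the number of one-step queries needed to estimate, to relative error $\epsilon$, all the (positive) edge probabilities of an independent cascade model on a known network. Their proof combines an edge coloring with the three-step Monte Carlo algorithm of Dagum, Karp, Luby and Ross. We prove the bound, with one necessary correction, using neither ingredient. The queries are random, the stopping rule is a single inequality, and the analysis needs only one elementary tail bound. The number of colors is replaced by the maximum indegree, which is never larger.

The published statement is false in two respects. Its factor $\max(p_{\min},\epsilon)$ must read $\max(1-p_{\min},\epsilon)$, and its algorithm is accurate in general only for colorings whose queries isolate each edge. With these two corrections, the same tail bound also proves the theorem for the original algorithm.

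**Keywords:** Independent cascade model; Active queries; Stopping rules; Maximal inequalities

## 1 INTRODUCTION

**Background and Motivation.** In the independent cascade (IC) model, a newly infected node passes the infection along each outgoing edge $e$ with some probability $p_e$. Adiga et al. [1] asked how many experiments are needed to learn these probabilities when each experiment sets the states of all nodes and observes one step of the process.

Their main result [1, Theorem 3.2] concerns an algorithm called ApproxInferIC. It takes a network $G(V,E)$, a "fan-out" coloring of $E$ with $\tau$ colors, and $\epsilon,\delta\in(0,1)$. Let $p_{\min}=\min_e p_e>0$ and

$$T(x,y)=\kappa\log(2/y)/x^2,\qquad \kappa=4(\mathrm e-2).$$

The theorem asserts two guarantees.

- **(A)** With probability at least $1-\delta$, the estimates satisfy $|\hat p_e-p_e|<\epsilon p_e$ for all $e\in E$.
- **(B)** The expected number of queries is at most $c\,\tau\,T(\epsilon,\delta/|E|)\,\rho/p_{\min}$, where $c$ is an absolute constant.

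The value printed in [1] is $\rho=\max(p_{\min},\epsilon)$. This is a slip, since the variance calculation there gives

$$\rho=\max(1-p_{\min},\epsilon). \tag{1}$$

We use (1) throughout. For $p_{\min}\ge 1/2$, it is at most the printed value.

The argument in [1] is brief because its probabilistic content lies in a theorem of Dagum et al. [6]. That theorem analyzes a procedure that estimates the mean roughly, then estimates the variance, and then estimates the mean again. Our aim is a short proof that assumes no such result.

**Summary of Results.**

1. We obtain (A) and (B) for every network and every fan-out coloring, using an algorithm that ignores the coloring (Theorem 3.3). The bound holds with the maximum indegree $\Delta_{\rm in}\le\tau$ in place of $\tau$. The whole proof consists of Lemma 3.1 and three applications of it.

2. No algorithm achieves (A) and (B) for all inputs with the printed value of $\rho$ (Proposition 3.4).

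3. ApproxInferIC itself satisfies (B) for every fan-out coloring. It satisfies (A) for all inputs exactly when the coloring is *isolating*, a property that [1] uses but that its definition does not ensure (Section 4). The proof again rests only on Lemma 3.1.

Both analyses also close a gap in the argument for (B). A query shared by several edges is repeated until the slowest edge finishes. One must therefore bound an expected maximum, whereas [1] bounds each expectation separately.

**Related Work.** Lemma 3.1 is a standard line-crossing inequality based on Ville's inequality [13]; see Howard et al. [8] for the general theory. We prove it with the moment bound used in [6].

Stopping once the sample is large enough for the *estimated* parameter goes back to Chow and Robbins [5] and, for relative error, to Nádas [11]. Their guarantees are asymptotic. The rule closest to ours is that of Chen [4, Theorem 3]. It has a boundary of the same shape, but tests it in stages and requires a confidence parameter to be tuned. Other finite-sample methods include empirical Bernstein stopping [10], whose cost has an extra iterated logarithm, Huber's two-stage scheme [9], and the accuracy-targeted confidence sequences of Hart and Cîrstoiu [7].

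Independent random seeds are common in learning from cascades [12, 14]. Activating nodes at a rate inverse to the degree, so that a receiver hears just one neighbor, is a familiar device in radio networks [3]. Fan-out colorings are known in graph theory as directed star colorings [2]. Our contribution is the combination of these ideas and its short analysis.

**Organization.** Section 2 fixes the model. Section 3 contains the short proof and the lower bound. Section 4 treats the original algorithm, and Section 5 lists open questions.

## 2 MODEL DESCRIPTION AND PROBLEM FORMULATION

The network $G(V,E)$ is a known directed graph with at least one edge and no loops or parallel edges. Logarithms are natural. We abbreviate

$$\eta=\delta/|E|,\qquad T=T(\epsilon,\eta),$$

and note that $\epsilon T\ge\kappa\log(2/\eta)>1$.

**Independent Cascade (IC) model.** Each edge $e$ has an unknown probability $p_e\in(0,1]$. In one step, each newly infected node $u$ infects each uninfected out-neighbor $v$ with probability $p_{(u,v)}$. All these attempts are independent.

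**Active query model.** A query is a map $q:V\to\{0,1\}$ that marks the nodes in state 1 as newly infected. The response $q'$ is the configuration one step later, generated with fresh randomness.

We say that $q$ **isolates** the edge $e=(u,v)$ if $q(u)=1$, $q(v)=0$, and all other in-neighbors of $v$ are in state 0. In this case, $q'(v)$ is a Bernoulli variable with mean $p_e$.

**Fan-out edge coloring.** An edge coloring is *fan-out* if the color of each edge $(u,v)$ appears on no other edge entering $v$ and on no edge leaving $v$. The edges entering a node then have distinct colors, so $\tau\ge\Delta_{\rm in}$.

**Problem 2.1.** *Given $G$, $\epsilon$ and $\delta$, produce estimates satisfying (A) with few queries in expectation.*

## 3 RESULTS FOR THE IC MODEL

**Overview.** We first prove the tail bound. We then analyze the stopping rule for one edge, and finally run it on all edges at once.

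**Our approach.** About $T(1-p+\epsilon)/p$ samples suffice to estimate a Bernoulli mean $p$. We substitute the running average for $p$ and stop when the sample size reaches three times the resulting value. A single event shows both that this does not happen too early and that every later average is accurate. No separate variance estimate is needed.

**Lemma 3.1.** *Let $S_n$ be the sum of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Let $a,h>0$ and $b\ge\max(\sigma^2,a)$. For either choice of sign,*

$$\Pr\big(\exists n\ge1:\ \pm(S_n-n\mu)\ge a\max(n,h)\big)\le\exp\!\Big(-\frac{a^2h}{\kappa b}\Big).$$

*Proof.* Put $\theta=2a/(\kappa b)\le1$. For $|y|\le1$, the power series gives $\exp(y)\le1+y+\kappa y^2/4$. Hence

$$\mathbb E\exp\big(\pm\theta(S_1-\mu)\big)\le\exp(\kappa\theta^2b/4)=\exp(\theta a/2).$$

Thus $W_n=\exp\big(\pm\theta(S_n-n\mu)-n\theta a/2\big)$ is a nonnegative supermartingale with $W_0=1$. Stopping it when it first reaches $x$ shows that it ever does so with probability at most $1/x$ (Ville's inequality). On the event in the lemma, some $W_n$ is at least $\exp(\theta ah/2)=\exp(a^2h/(\kappa b))$. □

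**Stopping rule.** Given samples in $\{0,1\}$ with partial sums $S_n$, let $N$ be the first $n\ge1$ such that

$$S_n\ \ge\ 3T\,(1-S_n/n+\epsilon), \tag{2}$$

and output $S_N/N$.

**Lemma 3.2.** *Let the samples be i.i.d. Bernoulli with mean $p>0$. Put $w=1-p+\epsilon$ and $h=Tw/p$. Then*

*(i) $\Pr(|S_N/N-p|\ge\epsilon p)\le\eta$;*

*(ii) $\Pr(N>n)\le(\eta/2)^t$ whenever $t\ge1$ and $n\ge9th$ is an integer.*

*Proof.* (i) The time $N$ is almost surely finite by (ii), proved below. Apply Lemma 3.1 with $a=\epsilon p$ and $b=pw$, so that $a^2h/(\kappa b)=\log(2/\eta)$. With probability at least $1-\eta$,

$$|S_n-np|<\epsilon p\max(n,h)\quad\text{for all }n. \tag{3}$$

It suffices to show that (3) forces $N\ge h$.

Suppose that $N<h$. Then $|S_N-Np|<\epsilon Tw$, and so $S_N<(1+\epsilon)Tw$. By (2), we have $N\ge S_N\ge3\epsilon T$, and therefore $|S_N/N-p|<w/3$. Substituting this into (2) gives $S_N>2Tw$, a contradiction.

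(ii) If $S_n>(1-\epsilon/2)np$, then $S_n>9Tw/2$ and $1-S_n/n+\epsilon<3w/2$, so (2) holds at $n$. Hence $N>n$ implies $np-S_n\ge\epsilon pn/2$. Apply Lemma 3.1 with $a=\epsilon p/2$, $b=pw$, and $n$ in place of $h$. This event has probability at most $(\eta/2)^{n/(4h)}\le(\eta/2)^t$. □

**Random queries.** The following algorithm supplies all edges with samples simultaneously.

> **Algorithm 1: RandomInferIC$(G,\epsilon,\delta)$**
>
> Repeat until every edge is finished:
>
> 1. Form a query $q$ by giving each node state 1 independently with probability $1/(2\Delta_{\rm in})$. Obtain the response $q'$.
> 2. For each unfinished edge $e=(u,v)$ isolated by $q$, append $q'(v)$ to the samples of $e$. If these samples satisfy (2), let $\hat p_e$ be their average and declare $e$ finished.

**Theorem 3.3.** *For every IC model on $G$ and all $\epsilon,\delta\in(0,1)$, Algorithm 1 satisfies (A). Its number $M$ of queries satisfies*

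$$\mathbb E M\le456\,\Delta_{\rm in}\,T(\epsilon,\delta/|E|)\,\rho/p_{\min},\qquad \rho=\max(1-p_{\min},\epsilon).$$

*In particular, (B) holds for every fan-out coloring of $G$.*

*Proof.* Write $\Delta=\Delta_{\rm in}$, and imagine that the queries continue forever. Each query independently isolates $e=(u,v)$ with probability

$$\pi_e=\frac1{2\Delta}\Big(1-\frac1{2\Delta}\Big)^{\deg_{\rm in}(v)}\ge\frac1{4\Delta}.$$

The samples of $e$ are i.i.d. Bernoulli with mean $p_e$. So (A) follows from Lemma 3.2(i) and a union bound over the edges.

Let $H=\lceil9T(1-p_{\min}+\epsilon)/p_{\min}\rceil$, let $t\ge1$ be an integer, and put $R=8\Delta Ht$. If $e$ is unfinished after $R$ queries, then one of two events has occurred.

- The edge needs more than $tH$ samples. Since $p_e\ge p_{\min}$, Lemma 3.2(ii) bounds the probability of this by $(\eta/2)^t$.
- The edge was isolated fewer than $tH\le R\pi_e/2$ times. Apply Lemma 3.1 to the isolation indicators with $a=\pi_e/2$, $b=\pi_e$ and $h=R$. The probability is at most $\exp(-tH/(2\kappa))\le(\eta/2)^t$, because $H\ge9\epsilon T$.

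Since $|E|\eta^t\le1$, a union bound gives $\Pr(M>8\Delta Ht)\le2^{1-t}$. Therefore

$$\mathbb EM\le8\Delta H\Big(1+\sum_{t\ge1}2^{1-t}\Big)=24\Delta H.$$

Finally, $H\le18T\rho/p_{\min}+1\le19T\rho/p_{\min}$. □

This completes the proof of the query bound. The remaining results show why the corrections are needed and what holds for the original algorithm.

**Bounds on the optimal number of queries.** A standard two-point argument rules out the printed value of $\rho$. Lower bounds of this kind appear in [6].

**Proposition 3.4.** *Let $G$ be a single edge with probability $p$, and let $\delta=1/10$. There is no constant $c$ for which some algorithm satisfies (A) with at most $cT\max(p,\epsilon)/p$ expected queries for all $p$ and $\epsilon$.*

*Proof.* Suppose otherwise. For $\epsilon\le1/3$, let $p_0=\epsilon$ and $p_1=\epsilon(1+3\epsilon)$, so that $(1+\epsilon)p_0\le(1-\epsilon)p_1$. Let $n=\lceil10cT\rceil=O(\epsilon^{-2})$. Consider the event that the algorithm stops within $n$ queries and outputs a value below $(1+\epsilon)p_0$. By (A) and Markov's inequality, its probability is at least $4/5$ under $p_0$ and at most $1/10$ under $p_1$.

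This event is determined by $n$ Bernoulli samples and the algorithm's own coins. The Kullback–Leibler divergence between the two laws of these samples is

$$D\le\frac{n(p_1-p_0)^2}{p_0(1-p_0)}=O(\epsilon).$$

By Pinsker's inequality, the two probabilities differ by at most $\sqrt{D/2}$. This is a contradiction for small $\epsilon$. □

## 4 THE ORIGINAL ALGORITHM

### 4.1 Motivation for Isolating Colorings

Let $E_1,\dots,E_\tau$ be the classes of a fan-out coloring. ApproxInferIC forms the query $q_i$ that gives state 1 exactly to the tails of the edges in $E_i$. It repeats $q_i$ until every edge $(u,v)\in E_i$ has finished running the rule of [6] on the samples $q_i'(v)$. We call the coloring **isolating** if each $q_i$ isolates every edge of $E_i$.

The fan-out condition ensures that $q_i(u)=1$ and $q_i(v)=0$ for $e=(u,v)\in E_i$. However, another in-neighbor of $v$ may be the tail of some other edge in $E_i$. The samples of $e$ therefore have mean

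$$P_e=1-\prod_{(x,v)\in E:\ q_i(x)=1}\big(1-p_{(x,v)}\big)\ \ge\ p_e.$$

For isolating colorings, $P_e=p_e$.

For example, take the four edges $(u_j,v_k)$ with $j,k\in\{1,2\}$, colored according to whether $j=k$. This is a fan-out coloring, but both queries activate both $u_1$ and $u_2$. If every $p_e$ equals $1/2$, then every $P_e$ equals $3/4$.

Requiring isolation can cost many colors. Take $k$ sources and, for each pair of them, a sink with an edge from both. Two colors suffice for a fan-out coloring. An isolating coloring needs at least $\log_2k$, since any two sources must differ in some query. Algorithm 1 avoids this loss.

### 4.2 Definitions and Results

We restate the rule of [6] as it is given in [1], with sample sizes rounded up. Put $\ell=\log(3/\eta)$, $K=\kappa\ell/\epsilon^2$, $\epsilon'=\min(1/2,\sqrt\epsilon)$, and

$$T_1=1+(1+\epsilon')\kappa\log(6/\eta)/\epsilon'^2,\qquad T_2=2(1+\sqrt\epsilon)(1+2\sqrt\epsilon)K.$$

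> **Algorithm 2: The three-step rule, on samples $Z_1,Z_2,\dots$**
>
> 1. Let $N$ be the first $n$ with $S_n=Z_1+\dots+Z_n\ge T_1$. Set $p'=T_1/N$.
> 2. Let $\bar Y$ be the average of the first $N'=\lceil\epsilon T_2/p'\rceil$ of the variables $Y_i=(Z_{N+2i-1}-Z_{N+2i})^2/2$.
> 3. Output the average $\hat p$ of the first $N''=\lceil T_2\max(\bar Y,\epsilon p')/p'^2\rceil$ of the variables $X_i=Z_{N+N'+i}$.

Since $N''\ge N'$, the rule reads $N+N'+N''$ samples.

**Lemma 4.1.** *Let the $Z_i$ be i.i.d. Bernoulli with mean $p>0$, and put $r=\max(1-p,\epsilon)$. Then*

*(i) $\Pr(|\hat p-p|\ge\epsilon p)\le\eta$;*

*(ii) for an absolute constant $C$ and all $t\ge1$, $\Pr(N+N'+N''>Ct^2Tr/p)\le2(\eta/3)^t$.*

*Proof.* Both $N$ and $N+N'$ are almost surely finite stopping times, so each of the sequences $(Y_i)$ and $(X_i)$ is i.i.d. The $Y_i$ have mean $\sigma^2=p(1-p)$ and variance at most $\sigma^2/2$. Lemma 3.1 covers all sample sizes at once, so the dependence between the steps does not matter.

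(i) Let $h=T_1/((1+\epsilon')p)$. If $p'>(1+\epsilon')p$, then $N<h$ and $S_N-Np>\epsilon'ph$. By Lemma 3.1 with $a=\epsilon'p$ and $b=p$, this has probability at most $\eta/6$. Otherwise, since $T_2\ge2(1+\epsilon')^2K$,

$$N'\ge2\epsilon K/p,\qquad N''\ge2K\max(\bar Y,\epsilon p)/p^2.$$

If $\sigma^2>2\epsilon p$, apply Lemma 3.1 to $(Y_i)$ with $a=b=\sigma^2/2$ and $h=2\epsilon K/p$. It gives $\bar Y>\sigma^2/2$ outside a further event of probability at most $\exp(-2\ell)\le\eta/9$. So, whatever the value of $\sigma^2$, we have $2\max(\bar Y,\epsilon p)\ge pr$, and hence $N''\ge Kr/p$.

Now apply Lemma 3.1 to $(X_i)$ with $a=\epsilon p$, $b=pr$ and $h=Kr/p$. It gives $|\hat p-p|<\epsilon p$ outside a further event of probability at most $2\eta/3$. The three exceptional probabilities sum to less than $\eta$.

(ii) Let $h=4tT_1/p$. If $N>h$, then $S_N<T_1+1<Np/2$. By Lemma 3.1 with $a=p/2$ and $b=p$, this has probability at most $\exp(-tT_1/\kappa)\le(\eta/3)^t$. Otherwise $p'\ge p/(4t)$, and $N'\le h'$ where $h'=5t\epsilon T_2/p$.

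Apply Lemma 3.1 to $(Y_i)$ with $a=b=pr$ and $h'$ in place of $h$. Outside a further event of probability at most $(\eta/3)^t$, we get $N'\bar Y<N'\sigma^2+prh'\le2prh'$. Consequently,

$$T_2\bar Y/p'^2\le N'\bar Y/(\epsilon p')\le40t^2T_2r/p,$$

and $N''\le\max(N',\,40t^2T_2r/p+1)$. Since $T_1=O(\epsilon T)$, $T_2=O(T)$ and $\epsilon\le r$, each of $N$, $N'$ and $N''$ is $O(t^2Tr/p)$. □

**Theorem 4.2.** *For every IC model, every fan-out coloring and all $\epsilon,\delta\in(0,1)$, ApproxInferIC satisfies (B) with $\rho$ as in (1). With probability at least $1-\delta$, its estimates satisfy $|\hat p_e-P_e|<\epsilon P_e$ for all $e$. In particular, (A) holds if the coloring is isolating.*

*Proof.* The accuracy claim follows from Lemma 4.1(i) and a union bound.

The number $M$ of queries is at most $\tau$ times the largest number of samples read for any edge. Put $B=C\tau T\rho/p_{\min}$. Since $P_e\ge p_{\min}$, Lemma 4.1(ii) gives $\Pr(M>t^2B)\le2|E|(\eta/3)^t\le2\cdot3^{-t}$ for $t\ge1$. Hence

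$$\mathbb EM\le B\Big(1+2\sum_{t\ge1}(2t+1)3^{-t}\Big)=5B.\qquad\square$$

The isolation hypothesis is necessary. Suppose some edge $e$ is not isolated by its query. Set all edge probabilities to $1/2$, and take $\epsilon=1/5$ and $\delta<1/2$. Then $P_e\ge3/4$, so Theorem 4.2 gives $\hat p_e>3/5=(1+\epsilon)p_e$ with probability at least $1-\delta$. Thus (A) fails.

## 5 FUTURE WORK

The constant in Theorem 3.3 has not been optimized, and sharper boundaries such as those in [4] may reduce it. The bound also charges every node for the largest indegree and the smallest probability in the network. It would be interesting to determine the optimal number of queries for each individual network and assignment of probabilities.
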